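# NOISE-STABLE PHASE RETRIEVAL OF GAUSSIAN SIGNALS IN MODULATION-INVARIANT SPACES: HOW ROUGH THE MASKS MUST BE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the recovery of signals with $N$ independent complex Gaussian coefficients in a modulation-invariant space on the line, whose generator satisfies the usual decay, Riesz basis and sampling conditions. Fourier intensities are measured behind finitely many fixed masks, each at the rate of innovation, in white Gaussian noise. Let $\omega$ bound the modulus of continuity of the effective masks, i.e. of the periodized products of mask and generator. If $\int_0^1\omega(\theta)^{-2}d\theta$ diverges, then at every positive noise level no method is asymptotically better than the zero estimate as $N\to\infty$. If it converges, then there exist four masks with this modulus for which the mean square error tends to zero with the noise, uniformly in $N$. In particular, the critical Hölder exponent is $1/2$.

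***Index Terms***— Phase retrieval, modulation-invariant spaces, stability, lacunary series, synchronization

## 1. INTRODUCTION

An optical detector records the intensity of a wave but not its phase. A common remedy is to place several known masks behind the object, one after another, and to sample the Fourier intensity of each masked signal. For this setup Pohl, Yapar, Boche and Yang [1], extending [2], showed that four masks determine almost every signal in a modulation-invariant space. In their simulations with Gaussian signals and additive noise, the mean square error (MSE) grew in proportion to the number $N$ of signal coefficients. They asked whether the reconstruction method or the measurements are responsible. Behind this lies a more basic question: can any fixed apparatus with finitely many masks recover arbitrarily long signals at a fixed signal-to-noise ratio?

In finite dimensions, Cramér–Rao bounds for phase retrieval were derived in [3]. Stable recovery by polarization and phase synchronization was obtained in [4]. The masked designs in [5, 6] use of the order of $\log N$ masks, which are chosen anew for every $N$. For bandlimited masks, [7] shows that the worst-case noise amplification grows with the dimension.

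In infinite dimensions, phase retrieval from a frame is never uniformly stable over all signals [8]. Such worst-case results leave open what happens for typical signals in random noise, which is the situation simulated in [1].

The present paper answers both questions for that signal and noise model. A lower bound, valid for all bounded masks and all estimators, shows that the growth seen in [1] is forced by the measurements. A construction then shows that it can be removed at the same sampling rate, by making one mask a Weierstrass-type function. The two results meet. They determine exactly which smoothness classes contain a system whose error is small uniformly in $N$ (Corollary 3).

The lower bound adapts the Mermin–Wagner argument [9]. Its integral test is familiar for spin systems [10], and a version for synchronization on the planar grid appears in [11]. The closest positive results are those of [11, 12], which synchronize phases on grids of dimension at least three from independent pairwise observations. Multiscale merging of blocks is used in [11] for signs in the plane. Our setting differs in two ways. The long-range information is superposed in a single intensity, so that all scales must reuse the same data. Moreover, the errors of the different scales must add up in squares if the exact threshold is to be reached.

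## 2. SIGNAL MODEL AND NOTATIONS

**Notations** We write $\hat x(\xi)=\int x(t)e^{-i\xi t}dt$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $L^2(\mathbb T)$ carries the measure $d\theta/2\pi$. We put $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$, and "avg" denotes an arithmetic mean. For a random variable or vector $X$, let $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ and $\operatorname{sd}(X)=\|X-\mathbb EX\|_2$. The triangle inequality gives

$$|U-1|\le 2|Z-\mu|/\mu\qquad\text{if } Z=|Z|U,\ |U|=1,\ \mu>0. \tag{1}$$

**The Signal Space** Let $\tau>0$ and let $|g(t)|\le C(1+|t|)^{-1-\epsilon}$ for some $\epsilon>0$. We assume that the functions $g_n(t)=g(t)e^{in\tau t}$ form a Riesz basis of their closed span, whose rate of innovation is $1/\tau$. As in [1], we also assume that

$$G(\theta)=\frac{2\pi}{\tau}\sum_{k\in\mathbb Z}g\Big(\frac{\theta+2\pi k}{\tau}\Big)$$

is bounded away from zero in modulus. The signal is $x=\sum_{n=0}^{N-1}a_ng_n$, where the $a_n$ are independent circular complex Gaussian variables of variance one. We set $a_n=0$ for all other $n$, and $u_n=\operatorname{sgn}a_n$.

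**The Measurements** Let $p_1,\dots,p_M\in L^\infty(\mathbb R)$ be masks which do not depend on $N$. Then $\widehat{p_mx}(n\tau)=(h_m*a)_n$ with $h_m(k)=\widehat{p_mg}(k\tau)$. By Poisson summation [1, Lemma 3], the *effective mask*

$$H_m(\theta):=\sum_kh_m(k)e^{ik\theta}=\frac{2\pi}{\tau}\sum_k(p_mg)\Big(\frac{\theta+2\pi k}{\tau}\Big)$$

is bounded. Conversely, every $H_m\in L^\infty(\mathbb T)$ is realized by $p_m(t)=H_m(\tau t)/G(\tau t)$. The data are

$$c^{(m)}_n=|(h_m*a)_n|^2+\sigma\nu^{(m)}_n,\qquad m=1,\dots,M,\quad n\in\mathbb Z,$$

where $\sigma>0$ and the $\nu^{(m)}_n$ are independent real standard Gaussian variables, independent of $a$. The smallest possible MSE is

$$\mathcal E_N(\sigma)=\inf_{\tilde a}\ \frac1N\,\mathbb E\min_{|z|=1}\|\tilde a(c)-za\|^2 ,$$

where the infimum runs over all measurable estimators. Randomization does not lower it. It agrees with the corresponding error for $x$ in $L^2(\mathbb R)$ up to the Riesz bounds. The estimate $\tilde a=0$ shows that $\mathcal E_N\le1$.

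**Condition S:** A system of masks satisfies Condition S if $\ \sup_N\mathcal E_N(\sigma)\to0$ as $\sigma\to0$.

## 3. LIMITS OF STRUCTURED MODULATIONS

The masks enter the lower bound only through their autocorrelations. Define

$$\Psi(\theta)=\sum_{m=1}^M\Big(\|H_m\|^4-|\langle H_m(\cdot+\theta),H_m\rangle|^2\Big),\qquad R(k)=\frac1{2\pi}\int_{\mathbb T}\frac{1-\cos k\theta}{\Psi(\theta)}\,d\theta ,$$

with norms and inner products in $L^2(\mathbb T)$. The value $R(k)=\infty$ is allowed.

**Theorem 1:** *For any bounded masks, any $N$ and any $\sigma>0$,*

$$\mathcal E_N(\sigma)\ \ge\ \frac1{10N^2}\sum_{\substack{0\le p,q<N\\ p\ne q}}\Big(1+\frac1{\sigma^2R(p-q)}\Big)^{-1}. \tag{2}$$

*If $\int_{\mathbb T}d\theta/\Psi(\theta)=\infty$, then $\lim_{N\to\infty}\mathcal E_N(\sigma)=1$ for every $\sigma>0$.*

*Proof:* We reveal the amplitudes $\rho_n=|a_n|$ to the estimator. Fix $p\ne q$ and a real $\phi\in\ell^2(\mathbb Z)$ with $\phi_p-\phi_q=1$. Given $\rho$, the sequence $(e^{it\phi_n}a_n)$ has the same law as $a$. Let $v(t)$ be its vector of noiseless intensities. All such vectors lie in one finite-dimensional subspace of $\ell^2$, so we are dealing with a finite-dimensional Gaussian shift model.

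The variables $u_k\bar u_l$ with $k\neq l$ in $\{0,\dots,N-1\}$ are orthonormal. Hence the score $\chi=\langle\nu,v'(0)\rangle/\sigma$ satisfies

$$F_\rho:=\mathbb E[\chi^2\mid\rho]=\sigma^{-2}\sum_{k,l}W(k-l)\rho_k^2\rho_l^2(\phi_k-\phi_l)^2,\qquad W(k)=\sum_{m,n}|h_m(n)|^2|h_m(n+k)|^2 .$$

Let $X=u_p\bar u_q$. For bounded $f$, neither $\mathbb E[f(v(t)+\sigma\nu)\mid\rho]$ nor $\mathbb E[f(v(t)+\sigma\nu)e^{it}X\mid\rho]$ depends on $t$. Differentiation at $t=0$ gives

$$\mathbb E[f(c)\chi\mid\rho]=0,\qquad \mathbb E[f(c)X(i+\chi)\mid\rho]=0 .$$

Put $Y=\mathbb E[X\mid c,\rho]$ and $\kappa_{pq}=\mathbb E[|Y|^2\mid\rho]$. We take $f=|Y|^2$ in the first identity and $f=\bar Y$ in the second. The inequalities of Cauchy–Schwarz and Jensen then yield

$$\kappa_{pq}^2=\big|\mathbb E[\bar Y(X-Y)\chi\mid\rho]\big|^2\le F_\rho\,\mathbb E\big[|Y|^2(1-|Y|^2)\mid\rho\big]\le F_\rho\,\kappa_{pq}(1-\kappa_{pq}).$$

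Thus $\kappa_{pq}\le F_\rho/(1+F_\rho)$.

Next we choose $\phi$. Since $\Psi(\theta)=\sum_kW(k)(1-\cos k\theta)$, Parseval's identity gives

$$F:=\sigma^{-2}\sum_{k,l\in\mathbb Z}W(k-l)(\phi_k-\phi_l)^2=\frac1{\pi\sigma^2}\int_{\mathbb T}\Psi(\theta)\Big|\sum_n\phi_ne^{in\theta}\Big|^2d\theta .$$

Let $R_\epsilon$ be $R(p-q)$ with $\Psi+\epsilon$ in place of $\Psi$. The choice $\sum\phi_ne^{in\theta}=(e^{ip\theta}-e^{iq\theta})/(2R_\epsilon(\Psi+\epsilon))$ is admissible and gives $F\le1/(\sigma^2R_\epsilon)$. Moreover $R_\epsilon\uparrow R(p-q)$ as $\epsilon\downarrow0$.

Finally let $Q=\mathbb E[aa^*\mid c,\rho]$. Its Frobenius norm satisfies $\mathbb E[\|Q\|_F^2\mid\rho]=\sum_{p,q}\rho_p^2\rho_q^2\kappa_{pq}$, with $\kappa_{pp}=1$. The conditional error of any estimate $\tilde a$ is at least

$$\|\rho\|^2+\|\tilde a\|^2-2(\tilde a^*Q\tilde a)^{1/2}\ \ge\ \|\rho\|^2-\|Q\|_F\ \ge\ \frac{\|\rho\|^4-\|Q\|_F^2}{2\|\rho\|^2}. \tag{3}$$

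By Cauchy–Schwarz, the pair $(p,q)$ contributes at least

$$\mathbb E\frac{\rho_p^2\rho_q^2}{2\|\rho\|^2(1+F_\rho)}\ge\frac{(\mathbb E\rho_p\rho_q)^2}{2\,\mathbb E[\|\rho\|^2(1+F_\rho)]}\ge\frac{\pi^2}{32(N+2)(1+F)}$$

to the expectation of the right side of (3). This proves (2).

If $1/\Psi$ is not integrable, the Riemann–Lebesgue lemma, applied to truncations of $1/\Psi$, shows that $R(k)\to\infty$ as $|k|\to\infty$. We have $\mathbb E[\rho_p^2\rho_q^2\kappa_{pq}]\le2$ for all $p,q$, and $\mathbb E[\rho_p^2\rho_q^2\kappa_{pq}]\le4F$ for $p\neq q$. So $\mathbb E\|Q\|_F^2=o(N^2)$, and the middle term of (3) gives $\mathcal E_N\to1$. ∎

Smooth masks have a small $\Psi$, because

$$\Psi(\theta)\le\sum_m\|H_m\|^2\,\|H_m(\cdot+\theta)-H_m\|^2 . \tag{4}$$

**Example 1:** Suppose that $\|H_m(\cdot+\theta)-H_m\|=O(|\theta|^\alpha)$ with $1/2<\alpha\le1$. Integration over $0<\theta<1/|k|$ gives $R(k)\ge c|k|^{2\alpha-1}$. Hence $\mathcal E_N(\sigma)\ge c'\min(1,\sigma^2N^{2\alpha-1})$ for $N\ge2$, with $c'>0$ depending on the masks. The system simulated in [1] has trigonometric masks and a quadratic B-spline generator, so that $\alpha=1$. No reconstruction method can avoid the linear growth observed there.

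## 4. SIGNAL RECONSTRUCTION WITH A ROUGH MASK

Let $r$ be a large even integer and let $\zeta=e^{i\pi/4}$. Choose numbers $K_j>0$, put $b_j=(K_jr^{-j})^{1/2}$, and assume that

$$\tfrac12\le K_{j+1}/K_j\le2\quad(j\ge0),\qquad 2(r-1)\sum_{j\ge0}b_j\le1 . \tag{5}$$

We use the four effective masks

$$H_1=1,\quad H_2=1+\zeta e^{i\theta},\quad H_3=1+\bar\zeta e^{i\theta},\quad H_4=1+2\sum_{j\ge0}b_j\sum_{s=1}^{r-1}\cos(sr^j\theta). \tag{6}$$

Write $h=h_4$ and $y=h*a$. Then $h\ge0$, $h(0)=1$, $h(\pm sr^j)=b_j$ and $\sum_kh(k)\le2$.

Fix an interval of $r^L$ indices in $\{0,\dots,N-1\}$. Split it into $r$ equal intervals, its *children*, and continue down to single points. An interval of $r^l$ indices obtained in this way is a *block of level $l$*.

For each block $I$ we compute, from the data in $I$, a unimodular sequence $v^I$ which estimates $(u_n)_{n\in I}$ up to a constant phase. On level zero, $v^I=1$. On the children $I_1,\dots,I_r$ of $I$, numbered from left to right, we will have $v^I=z_tv^{I_t}$ with $|z_t|=1$. So for every block $B\subset I$ there is a constant $z_{I,B}$ with $v^I=z_{I,B}v^B$ on $B$. The procedure has three steps and two parameters, an integer $J\ge1$ and a number $A\ge1$.

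**1. Local Phase Propagation** The quantity

$$\tilde q_n=\tfrac{\zeta}{2}\big(c^{(2)}_n-c^{(1)}_n-c^{(1)}_{n-1}\big)+\tfrac{\bar\zeta}{2}\big(c^{(3)}_n-c^{(1)}_n-c^{(1)}_{n-1}\big)$$

equals $q_n=a_n\bar a_{n-1}$ plus noise of size $O(\sigma)$ which is independent of $a$. Since $\mathbb E|q_n|^{-1}<\infty$ for $0<n<N$, inequality (1) gives

$$\mathbb E|\operatorname{sgn}\tilde q_n-\operatorname{sgn}q_n|\le C\sigma . \tag{7}$$

On a block $I$ of level at most $J$ with first index $n_0$, we propagate the phase as in [1] and put $v^I(n)=\prod_{n_0<l\le n}\operatorname{sgn}\tilde q_l$.

**2. Long-Range Comparison** We quantize the fourth branch to bits $d_n=\pm1$, which are drawn independently given the data, with means $\frac14\arctan c^{(4)}_n$.

Let $j\ge J$, and let $I$ and $I'=I-k$, with $k>0$, be two children of a block of level $j+1$. Then $h(k)=b_j$. Define $j_*$ by

$$A\le r^{j_*}b_j^2<rA .$$

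We will only use the case $K_j\ge rA$, in which $j_*\le j-1$. For a block $B\subset I$, write $B'=B-k$. Let $\Pi_{B'}$ be the projection onto the eigenspaces of the matrix $\mathbb E[v^{B'}(v^{B'})^*]$ with eigenvalues at most $4$. It depends on the model but not on the data. For the blocks $B\subset I$ of level $j_*$ we compute

$$\hat S_B=\operatorname{sgn}\sum_{n\in B}d_n\,v^B(n)\,\overline{(\Pi_{B'}v^{B'})(n-k)},\qquad \hat T(I,I')=\operatorname*{avg}_B\ z_{I,B}\,\bar z_{I',B'}\,\hat S_B .$$

**3. Merging** For the children $I_1,\dots,I_r$ of a block of level $j+1$, put $U_{tt'}=\operatorname{sgn}\hat T(I_t,I_{t'})$ for $t>t'$, $U_{t't}=\bar U_{tt'}$ and $U_{tt}=1$. Choose the first index $s$ which minimizes $\sum_{t,t'}|U_{ts}U_{st'}-U_{tt'}|^2$, and set $z_t=U_{st}$. Steps 2 and 3 are carried out for $j=J,\dots,L-1$.

**Theorem 2:** *There are absolute constants $r$ and $C$ such that, for every sequence satisfying (5), the masks (6) achieve*

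$$\mathcal E_N(\sigma)^2\le C\Big(\sigma r^J+\sum_{j\ge J}\frac1{K_j}\Big)\qquad\text{for all }N\ge1,\ J\ge1,\ \sigma>0. \tag{8}$$

*In particular, they satisfy Condition S if $\sum_j1/K_j<\infty$.*

*Remark:* The masks depend neither on $N$ nor on $\sigma$. The function $H_4$ is real and nonnegative. By scaling the $K_j$ it can be made uniformly as close to $1$ as desired.

*Proof:* Let $\vartheta$ be the bracket in (8), and let $\eta=r^{-1/2}$. In this proof $C$ denotes numerical constants which do not depend on $r$ or $A$, and $C_r$ denotes constants depending only on $r$. We fix $r$ at the end of part (d). Lemma 5 in Appendix B then supplies $A$ and a number $\delta_*\le\eta^2/64$. Since $\mathcal E_N\le1$, we may assume that $\vartheta$ is below any given positive constant depending on $r$. In particular, $\sigma\le1$ and $K_j\ge rA$ for $j\ge J$.

Put $\xi_n=(a_n,\nu^{(1)}_n,\nu^{(2)}_n,\nu^{(3)}_n,d_n)$, and call a random variable *local to* a set $\Omega$ if it is a function of $\xi_\Omega=(\xi_n)_{n\in\Omega}$. By Lemma 4 in Appendix A,

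$$\operatorname{Var}\sum_tX_t\le7\sum_t\operatorname{Var}X_t\quad\text{if the $X_t$ are local to disjoint sets.} \tag{9}$$

*(a) Error variables.* We assign a reference phase to each block by

$$\gamma_{\{n\}}=u_n,\qquad\bar\gamma_I=\operatorname{sgn}\sum_tz_t\bar\gamma_{I_t}.$$

Put $w_{I,B}=\gamma_Iz_{I,B}\bar\gamma_B$. We abbreviate $w_t=w_{I,I_t}$ and $w^I(n)=w_{I,\{n\}}=\gamma_Iv^I(n)\bar u_n$. These variables are unimodular and local to $I$, and $w^I=w_{I,B}w^B$ on $B$. The choice of $\gamma_I$ makes $\operatorname{avg}w_t$ real and nonnegative. Therefore

$$D_I:=\operatorname*{avg}_t|w_t-1|^2\le2,\qquad\operatorname*{avg}_t(w_t-1)=-D_I/2 . \tag{10}$$

Define

$$e_l^2=\max_{I\text{ of level }l+1}\mathbb ED_I,\qquad \delta_l=\max_{I\text{ of level }l}\mathbb E\operatorname*{avg}_{n\in I}|w^I(n)-1|^2,\qquad \bar e_l=\sum_{p<l}\eta^{\,l-1-p}e_p .$$

By Young's inequality, $\sum_{l\le n}\bar e_l^{\,2}\le4\sum_{l<n}e_l^2$.

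In the situation of Step 2, put $S_B=\gamma_B\bar\gamma_{B'}\hat S_B$. For a block $P\subset I$ of level at least $j_*$, put

$$T_P=\operatorname*{avg}_{B\subset P}S_B\,w_{P,B}\,\bar w_{P',B'} ,$$

where $B$ runs over level $j_*$. Then $|T_P|\le1$, the variable $T_P$ is local to $P\cup P'$, and $T_I=\gamma_I\bar\gamma_{I'}\hat T(I,I')$. We also put $O_P=\operatorname{avg}_{n\in P}w^P(n)$ for any block $P$. If $w_t$ and $w'_t$ belong to $P$ and $P'$, then

$$O_P=\operatorname*{avg}_tO_{P_t}w_t,\qquad T_P=\operatorname*{avg}_tT_{P_t}w_t\bar w'_t . \tag{11}$$

The means of $O_P$ and $T_P$ are real. Indeed, since $h$ is real, the law of $(\xi_n)$ is unchanged if we conjugate $a$ and exchange $\nu^{(2)}$ with $\nu^{(3)}$. This operation conjugates $\tilde q_n$. By induction on the level, it conjugates all $v^I$ and $\gamma_I$, and all the matrices $\Pi_{B'}$ are real.

Next we bound the fluctuations. Let $P$ have level $l$. By telescoping, $T_P$ is the average of the $S_B$ plus, for each $j_*\le p<l$, the average of $T_Q-\operatorname{avg}_tT_{Q_t}$ over the $r^{l-1-p}$ blocks $Q\subset P$ of level $p+1$. By (11), each of these differences has $\|\cdot\|_2$-norm at most $2e_p$. We apply (9) to each average. The same argument applies to $O_P$, starting from $O_{\{n\}}=1$. This gives

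$$\operatorname{sd}(T_P)\le3\eta^{\,l-j_*}+6\bar e_l,\qquad\operatorname{sd}(O_P)\le6\bar e_l . \tag{12}$$

*(b) The errors add up in squares.* Let $P$ have level $l+1$, and let $\mu_t=\mathbb EO_{P_t}\in[-1,1]$. Since $\operatorname{Re}(w_t-1)=-|w_t-1|^2/2$, we obtain from (11) and (12) that

$$\mathbb EO_P-\operatorname*{avg}_t\mu_t=\operatorname{Re}\mathbb E\operatorname*{avg}_t\big[\mu_t+(O_{P_t}-\mu_t)\big](w_t-1)\ge-\tfrac12e_l^2-6\bar e_le_l .$$

Now $\operatorname{avg}_n|w^P(n)-1|^2=2-2\operatorname{Re}O_P$. Hence $\delta_{l+1}\le\delta_l+e_l^2+12\bar e_le_l$. As $\delta_0=0$,

$$\delta_n\le25\sum_{l<n}e_l^2 . \tag{13}$$

*(c) The low levels.* Let $I$ have level at most $J$ and first index $n_0$. Let $\Theta$ be the sum of $|\operatorname{sgn}\tilde q_n-\operatorname{sgn}q_n|$ over $n\in I\setminus\{n_0\}$. All numbers $v^I(n)\bar u_n$ lie on the arc $|z-\bar u_{n_0}|\le\Theta$ of the unit circle.

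If $\Theta<1$, this arc is closed under normalized sums. By induction it then contains every $z_{I,B}\bar\gamma_B$, so that $|w_t-1|\le2\Theta$. Together with (10), this shows $D_I\le4\Theta$ in all cases. From (7) we get

$$E_0^2:=\sum_{l<\min(J,L)}e_l^2\le C\sigma r^J . \tag{14}$$

*(d) The high levels.* We claim that

$$\delta_l\le C_r\vartheta\le\delta_*\qquad\text{for all }l\le L. \tag{15}$$

For $l\le J$ this follows from (13) and (14). Suppose that $\delta_l\le\delta_*$ for all $l\le n$, where $J\le n<L$, and let $J\le j\le n$.

The number $|w_{P,B}-1|$ is at most the average of $|w^P-1|+|w^B-1|$ over $B$. So Lemma 5 shows that all variables $T_P$ belonging to comparisons of level-$j$ blocks satisfy

$$\|T_P-1\|_2\le\eta/2+4\sqrt{\delta_*}\le\eta . \tag{16}$$

In particular $\mathbb ET_P\ge1-\eta\ge1/2$ and $\operatorname{sd}(T_P)\le\eta$. Let $\varepsilon_j$ be the maximum of $\operatorname{sd}(T_I)$ over all pairs $I,I'$ of level $j$ compared in Step 2.

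We will use the following consequence of (9) twice. If at least $r/2$ variables $X_t$ are local to disjoint sets, with $|X_t|\le1$ and $\operatorname{sd}(X_t)\le\beta\le\eta$, then

$$\big\|\operatorname{avg}|X_t-\mathbb EX_t|^2\big\|_2\le\beta^2+2\beta\sqrt{14/r}\le9\eta\beta . \tag{17}$$

Consider first Step 3 in a block $P$ of level $j+1$. Put $\tilde U_{tt'}=\gamma_{P_t}\bar\gamma_{P_{t'}}U_{tt'}$ and $\Delta=\operatorname{avg}_{t,t'}|\tilde U_{tt'}-1|^2$. The quantity minimized in Step 3 is unchanged if $U$ is replaced by $\tilde U$, and its average over $s$ is at most $9r^2\Delta$. For the chosen $s$ we have $\bar w_tw_{t'}=\tilde U_{ts}\tilde U_{st'}$. Hence

$$D_P\le2-2(\operatorname{avg}w_t)^2=\operatorname*{avg}_{t,t'}|\bar w_tw_{t'}-1|^2\le16\Delta .$$

By (1), $|\tilde U_{tt'}-1|\le4|T-\mathbb ET|$, where $T$ is the variable $T_I$ of this pair of children. Since $r$ is even, the pairs split into $r-1$ perfect matchings, and (17) applies to each matching. Therefore

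$$e_j\le C\varepsilon_j,\qquad\|D_P\|_2\le C\eta\,\varepsilon_j . \tag{18}$$

Now consider a pair $I,I'$ of level $j$. Write $T_t=T_{I_t}$, $\mu_t=\mathbb ET_t$ and $V=\operatorname{avg}|T_t-\mu_t|^2$. By (11),

$$T_I-\operatorname{avg}T_t=\operatorname{avg}\big[1+(\mu_t-1)+(T_t-\mu_t)\big](w_t\bar w'_t-1).$$

We bound the three terms separately.

- Expanding $w_t\bar w'_t-1=(w_t-1)+(\bar w'_t-1)+(w_t-1)(\bar w'_t-1)$ and using (10), the first is at most $D_I+D_{I'}$ in modulus.
- By (16), the second is at most $\eta(D_I^{1/2}+D_{I'}^{1/2})$.
- The third is at most $V+(D_I+D_{I'})/2$.

Let $\beta=\max_t\operatorname{sd}(T_t)$. We bound $\operatorname{sd}(\operatorname{avg}T_t)$ by (9) and $\|V\|_2$ by (17), and find

$$\operatorname{sd}(T_I)\le12\eta\beta+2\eta e_{j-1}+\tfrac32\big(\|D_I\|_2+\|D_{I'}\|_2\big).$$

By (12), $\eta\beta\le3\eta^{\,j-j_*}+6\eta\bar e_{j-1}$, and the definition of $j_*$ gives $\eta^{\,j-j_*}\le(rA/K_j)^{1/2}$. The last term is at most $C\eta\varepsilon_{j-1}$ if $j>J$, by (18). It is at most $Ce_{J-1}$ if $j=J$, by (10).

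We take $\ell^2$-norms over $J\le j\le n$. With $X^2=\sum_{j=J}^n\varepsilon_j^2$, Young's inequality and (18) yield

$$X\le C\Big(rA\sum_{j\ge J}\frac1{K_j}\Big)^{1/2}+CE_0+C\eta X .$$

Fix $r$ so large that Lemma 5 applies and $C\eta\le1/2$ in the last term. Then $X^2\le C_r\vartheta$, with a constant independent of $n$. By (13), (14) and (18), $\delta_{n+1}\le C_r\vartheta$. This proves (15).

*(e) Conclusion.* We construct a unimodular estimate $v$ on all $N$ indices with

$$\mathbb E\min_{|z|=1}\|v-zu\|^2\le C_rN\vartheta . \tag{19}$$

If $N<r$, phase propagation and (7) suffice. Otherwise let $r^L\le N<r^{L+1}$. Cover the indices by at most $2r$ intervals of length $r^L$, such that consecutive intervals share at least half of their points, and run the procedure on each. Rotate each estimate to fit its predecessor in least squares on the overlap.

If two consecutive estimates have Euclidean errors $e$ and $e'$, their global phase factors then differ by at most $2(e+e')(r^L/2)^{-1/2}$. So (15) implies (19).

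Finally put $\tilde a_n=\max(c^{(1)}_n,0)^{1/2}\,v_n$. Then

$$|\tilde a_n-za_n|^2\le2\sigma|\nu^{(1)}_n|+4|a_n|^2|v_n-zu_n| .$$

Cauchy–Schwarz and (19) give $\mathcal E_N(\sigma)\le C_r\sqrt\vartheta$. ∎

Together, Theorems 1 and 2 give the main result.

**Corollary 3:** *In the model of Section 2, let $\omega:(0,\pi]\to(0,\infty)$ be nondecreasing.*

1. *If $\int_0^1\omega(\theta)^{-2}d\theta=\infty$, then every finite system of bounded masks with $\|H_m(\cdot+\theta)-H_m\|_{L^2}=O(\omega(\theta))$ has $\lim_{N\to\infty}\mathcal E_N(\sigma)=1$ for every $\sigma>0$.*
2. *If $\int_0^1\omega(\theta)^{-2}d\theta<\infty$, then there are four masks with $\|H_m(\cdot+\theta)-H_m\|_{L^\infty}=O(\omega(\theta))$ which satisfy Condition S. Their total sampling rate is $4/\tau$.*

*Proof:* The first part follows from (4) and Theorem 1. For the second, put $\kappa_j=r^j\omega(r^{-j})^2$. By monotonicity, $\sum1/\kappa_j\le2\int_0^1\omega^{-2}<\infty$. Define

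$$1/K_j=C_0\sum_{l\ge0}2^{-|l-j|}/\kappa_l .$$

Then $\sum1/K_j<\infty$, the ratio condition in (5) holds, and $b_j\le C_0^{-1/2}\omega(r^{-j})$. The numbers $b_j$ decrease geometrically, so all of (5) holds for large $C_0$. Theorem 2 gives Condition S.

The numbers $r^jb_j$ increase geometrically. Hence, for $r^{-n}\le\theta<r^{1-n}$,

$$\|H_4(\cdot+\theta)-H_4\|_{L^\infty}\le2r\sum_jb_j\min(2,r^{j+1}\theta)\le C_rb_n=O(\omega(\theta)). \tag{20}$$

The other three masks are Lipschitz. This suffices, because $\theta/\omega(\theta)^2\le\int_0^\theta\omega^{-2}$ is bounded. ∎

**Example 2:** Condition S can be met by Hölder continuous effective masks of every exponent below $1/2$, and by none of exponent $1/2$. More precisely, it can be met with the modulus $\theta^{1/2}(\log1/\theta)^\alpha$ near zero if and only if $\alpha>1/2$.

## 5. DISCUSSION

The error growth reported in [1] is a property of the masks. Adding finitely many Lipschitz effective masks cannot remove it, whereas one suitable rough mask removes it without raising the sampling rate.

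For the family (5)–(6), the integral test of Theorem 1 is exact. If $\sum1/K_j=\infty$, then (4) and the bound $C_rb_n$ in (20) give $\int d\theta/\Psi=\infty$. So these masks satisfy Condition S if and only if $\sum1/K_j<\infty$.

Corollary 3 characterizes smoothness classes and not individual systems. We do not know whether every system which contains $H_1,H_2,H_3$ and has $\int d\theta/\Psi<\infty$ satisfies Condition S. Moreover, the constants in Theorem 2 are far too large for practical use, and we do not claim that its dependence on $\sigma$ is optimal.

## 6. APPENDIX A – A VARIANCE INEQUALITY

In both appendices the masks are given by (5)–(6), and $\sigma\le1$. Let $\mathcal F$ be generated by $a,\nu^{(1)},\nu^{(2)},\nu^{(3)}$. Given $\mathcal F$, the bits are independent with means

$$\lambda_n=\Lambda(|y_n|^2),\qquad\Lambda(t)=\tfrac14\mathbb E\arctan(t+\sigma\nu),$$

where $\nu$ is standard Gaussian. We have $|\Lambda|\le1/2$ and $\Lambda'>0$. The map $y\mapsto\Lambda(|y|^2)$ is $1$-Lipschitz. Indeed, with $t=|y|^2+\sigma\nu$, its gradient has length $\frac12\mathbb E[|y|/(1+t^2)]$, and $|y|\le|t|^{1/2}+|\nu|^{1/2}$.

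**Lemma 4:** *If the square integrable variables $X_t$ are local to disjoint sets $\Omega_t\subset\{0,\dots,N-1\}$, then $\operatorname{Var}\sum X_t\le7\sum\operatorname{Var}X_t$.*

*Proof:* We may assume that $\mathbb EX_t=0$ and that the $\Omega_t$ partition the indices. Put $f_t=\mathbb E[X_t\mid\mathcal F]$ and $V=\sum_t\mathbb E\operatorname{Var}(X_t\mid\mathcal F)$. By conditional independence,

$$\operatorname{Var}\sum X_t=V+\operatorname{Var}\sum f_t .$$

The variable $f_t$ is a polynomial in $(\lambda_n)_{n\in\Omega_t}$. Its coefficients depend only on the signal and noise variables with indices in $\Omega_t$. For $n\in\Omega_t$, put

$$\partial_n:=\frac{\partial f_t}{\partial\lambda_n}=\mathbb E\Big[X_t\,\frac{d_n-\lambda_n}{1-\lambda_n^2}\,\Big|\,\mathcal F\Big].$$

Given $\mathcal F$, the variables $(d_n-\lambda_n)/(1-\lambda_n^2)^{1/2}$ are centered and orthonormal. So Bessel's inequality gives $\mathbb E\sum_n|\partial_n|^2\le\frac43V$.

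Let $\operatorname{Var}_s$ denote the variance over the signal and noise variables with indices in $\Omega_s$, all others being fixed. These groups are independent. The Efron–Stein inequality $\operatorname{Var}f\le\sum_s\mathbb E\operatorname{Var}_sf$ [13, Thm. 3.1] therefore gives

$$\operatorname{Var}\sum_tf_t\le2\sum_s\mathbb E|f_s|^2+2\sum_s\mathbb E\operatorname{Var}_s\sum_{t\ne s}f_t .$$

The sum over $t\ne s$ depends on group $s$ only through the $\lambda_n$. For $p\in\Omega_s$, its gradient with respect to $a_p$ has length at most $\sum_n|\partial_n|h(n-p)$. For independent real Gaussian coordinates of variance $1/2$, the Poincaré inequality reads $\operatorname{Var}f\le\frac12\mathbb E|\nabla f|^2$ [13, Thm. 3.20]. So the last term is at most

$$\mathbb E\sum_p\Big(\sum_n|\partial_n|h(n-p)\Big)^2\le4\,\mathbb E\sum_n|\partial_n|^2\le\tfrac{16}3V .$$

Since $\sum\operatorname{Var}X_t=V+\sum\mathbb E|f_t|^2$, the lemma follows. ∎

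## 7. APPENDIX B – ACCURACY OF A SINGLE COMPARISON

The estimates $v^B$ and $v^{B'}$ depend on the same data which are used to compare them. We control this dependence by mutual information, an idea known from adaptive data analysis [14].

**Lemma 5:** *For every sufficiently large $r$ there are $A\ge1$ and $0<\delta_*\le\eta^2/64$, depending only on $r$, with the following property. If $j_*\le j-1$ and $\delta_{j_*}\le\delta_*$ in Step 2, then $\|S_B-1\|_2\le\eta/2$.*

*Proof:* We identify $B'$ with $B$ by the shift $k$. Let $u,u'$ be the true phase vectors on $B,B'$, and let $f=\gamma_Bv^B$, $f'=\gamma_{B'}v^{B'}$ and $\Pi=\Pi_{B'}$. Then $\|f-u\|_2^2$ and $\|f'-u'\|_2^2$ are at most $\delta_*|B|$. With pointwise products, put

$$Z=\langle df,\Pi f'\rangle=|Z|S_B,\qquad Z_0=\langle du,u'\rangle .$$

*(a) The ideal correlation.* The pairs $\{n,n-k\}$, $n\in B$, are disjoint. So Lemma 4 gives $\operatorname{Var}Z_0\le7|B|$.

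For the mean, write $y_n=Y+b_ja_{n-k}$. Here $Y-a_n$ is circular Gaussian of variance at most one, and it is independent of $(a_n,a_{n-k})$. The function $\psi(b)=\mathbb E[\Lambda(|Y+ba_{n-k}|^2)u_n\bar u_{n-k}]$ is real by conjugation symmetry. It satisfies $\psi(0)=0$ and

$$\psi'(0)=\mathbb E|a_{n-k}|\cdot\mathbb E\big[\Lambda'(|Y|^2)\bar Yu_n\big]>0,$$

because $\mathbb E[u_n\mid Y]$ is a positive multiple of $Y$.

The derivative $\psi'(b)$ is jointly continuous in $b$, $\sigma$ and $\operatorname{Var}(Y-a_n)$ on $[0,1]^3$. So there is a numerical constant $c_0>0$ with $\psi(b)\ge c_0b$ for $0\le b\le c_0$. By (5), $b_j\le c_0$ for large $r$. Thus

$$\mu:=\mathbb EZ_0\ge c_0b_j|B|\ge c_0\sqrt{A|B|}. \tag{21}$$

*(b) The projection.* Let $\Pi^\perp=\mathrm{Id}-\Pi$ have rank $\varrho$. Then $\|\Pi^\perp u'\|_2^2=\varrho$, whereas $\|\Pi^\perp f'\|_2^2\ge4\varrho$. It follows that $\|\Pi^\perp f'\|_2\le\frac12\|\Pi^\perp f'\|_2+\|f'-u'\|_2$. Therefore

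$$\|\Pi f'-u'\|_2\le3\sqrt{\delta_*|B|},\qquad\mathbb E[(\Pi f')(\Pi f')^*]\le4\,\mathrm{Id}.$$

Also $\mathbb E[d_nu_n]=0$, by invariance under a global rotation of $a$. So Lemma 4, applied to single indices, gives $\mathbb E[(du)(du)^*]\le7\,\mathrm{Id}$.

*(c) Independent blocks.* Let $\mathbb P_\otimes$ be the product of the laws of $\xi_B$ and $\xi_{B'}$. For independent random vectors $X,X'$ with $\mathbb E[X'X'^*]\le\kappa\,\mathrm{Id}$, one has $\mathbb E|\langle X,X'\rangle|^2\le\kappa\|X\|_2^2$. We apply this to both terms of

$$Z-Z_0=\langle d(f-u),\Pi f'\rangle+\langle du,\Pi f'-u'\rangle$$

and obtain $\mathbb E_\otimes|Z-Z_0|^2\le(2+3\sqrt7)^2\delta_*|B|\le100\,\delta_*|B|$. So the event $\mathcal B=\{|Z-Z_0|^2>|B|\}$ satisfies $\mathbb P_\otimes(\mathcal B)\le100\,\delta_*$.

*(d) The true law.* Let $y^0=h^0*a$, where $h^0$ is the restriction of $h$ to $|l|<r^{j-1}$. If the bits had the means $\Lambda(|y^0_n|^2)$, then $\xi_B$ and $\xi_{B'}$ would be independent, because $k\ge r^j$ and $|B|\le r^{j-1}$.

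The mutual information $\mathcal I$ of $\xi_B$ and $\xi_{B'}$ is at most the Kullback–Leibler divergence of their joint law from any product law. For two bits with means $\lambda,\lambda'\in[-\frac12,\frac12]$, the divergence is at most $\frac43(\lambda-\lambda')^2$. Using (5), we get

$$\mathcal I\le\frac43\sum_{n\in B\cup B'}\mathbb E|y_n-y^0_n|^2\le\frac{16}3(r-1)|B|\sum_{l\ge j-1}b_l^2\le11r^2|B|b_j^2\le11r^3A .$$

For $100\,\delta_*<1$, the data processing inequality, applied to the indicator of $\mathcal B$, now yields

$$\mathbb P(\mathcal B)\le\frac{11r^3A+\log2}{\log\big(1/(100\,\delta_*)\big)} .$$

Outside $\mathcal B$, inequality (1) gives $|S_B-1|\le2(|Z_0-\mu|+|B|^{1/2})/\mu$. With (21) we conclude that

$$\|S_B-1\|_2\le\frac8{c_0\sqrt A}+2\,\mathbb P(\mathcal B)^{1/2}.$$

It remains to choose first $A$ large and then $\delta_*$ small. ∎
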